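\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Sample Complexity of Testing Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider goodness-of-fit testing for mixtures of high-dimensional Gaussians. The input is an i.i.d.\ sample from an unknown mixture $P$ of $k$ Gaussians on $\R^d$, with arbitrary means, covariances and weights. The task is to decide whether $P$ is the standard Gaussian or is $\eps$-far from it in total variation distance.

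When $k=1$ or $d=1$, testing is known to be quadratically cheaper than learning. We show that this saving disappears for mixtures in high dimension. For all $2\le k\le \mathrm{poly}(d)$ and all $\eps\le 9/10$, any tester needs $\widetilde\Omega(kd^2/\eps^2)$ samples. This is tight up to logarithmic factors, since $\widetilde O(kd^2/\eps^2)$ samples suffice to {\em learn} the mixture. In this range, our result also settles the sample complexity of identity and closeness testing for Gaussian mixtures. In contrast, if all components have mean zero, we show that the answer is $\Theta(d^2/\eps^2)$ for every $k\ge2$. Thus, for general Gaussian mixtures, detecting a departure from a single known Gaussian is essentially as hard as estimating the entire density.
\end{abstract}

\section{Introduction} \label{sec:intro}

\subsection{Background and Motivation}

This paper asks the basic question of distribution testing about the most widely used latent variable model. We first review the two subjects.

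\paragraph{Testing Structured Distributions}
In identity testing, also called goodness-of-fit testing, one must decide whether the data come from a given reference distribution or from one that is $\eps$-far from it. One can always do so by first learning the unknown distribution, and the interest of the area lies in doing better. On a domain of size $k$, testing takes $\Theta(\sqrt k/\eps^2)$ samples~\cite{Pan08,VV17}, while learning takes $\Theta(k/\eps^2)$. The same square-root saving holds for many structured families on the line, including univariate Gaussian mixtures~\cite{DKN15}, and, up to logarithmic factors, for histograms in any fixed dimension~\cite{DKP19}. It also holds for the covariance of a single $d$-dimensional Gaussian, which can be tested with $\Theta(d/\eps^2)$ samples~\cite{CM13} but needs $\Theta(d^2/\eps^2)$ to be learned. Diakonikolas and Kane~\cite{DK21} discovered that this last saving is lost if a small constant fraction of the data are outliers.

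\paragraph{Gaussian Mixture Models}
A {\em $k$-GMM} is a convex combination of at most $k$ nondegenerate Gaussians on $\R^d$. The sample complexity of learning such a distribution is well understood: Ashtiani et al.~\cite{ABHLMP20} proved that it is $\widetilde\Theta(kd^2/\eps^2)$ in total variation distance, with no assumption on the components.

Much less is known about testing. Minimax detection rates have been studied for two components with a common covariance~\cite{VA17,LMM18}, and recent work treats the choice of the number of components, again with a common covariance~\cite{LZ26,GN26}. Diakonikolas, Kane and Stewart~\cite{DKS17} asked whether $\normal(0,I)$ can be told apart from a mixture of two identity-covariance Gaussians with fewer samples than learning requires, and proved a lower bound linear in $d$. Memory lower bounds for detecting a $k$-GMM were recently obtained in~\cite{PGVSV26}. The hard instances of both papers differ from the standard Gaussian in only one direction.

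\paragraph{This Work}
We study the problem for unrestricted mixtures. Write $G=\normal(0,I)$. Let $N^*(k,d,\eps)$ be the least number of samples with which some algorithm distinguishes, with probability at least $2/3$, the case $P=G$ from the case that $P$ is a $k$-GMM on $\R^d$ with $\dtv(P,G)\ge\eps$. This is a special case of identity testing for $k$-GMMs. It also reduces to closeness testing, in which one compares two unknown $k$-GMMs.

\begin{question}\label{q:main}
How large is $N^*(k,d,\eps)$? Can a high-dimensional Gaussian mixture be tested with substantially fewer samples than are needed to learn it?
\end{question}

The cases $k=1$ and $d=1$ suggest the answer $\sqrt k\,d/\eps^2$. That guess is too small in $d$: the contaminated Gaussian built in~\cite{DK21} happens to be a $2$-GMM, and it yields a lower bound of $\Omega(d^2)$ for constant $\eps$. To our knowledge, no better lower bound in high dimension was available, and neither was any upper bound better than learning. In particular, the dependence on the number of components was open. We show that it is linear, so that testing by learning is nearly optimal in all three parameters at once.

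\subsection{Our Results and Techniques}

The following theorem answers Question~\ref{q:main}.

\begin{theorem}\label{thm:main}
For every integer $\kappa\ge1$ there is a constant $C$ such that, for all $d\ge C$, $2\le k\le d^{\kappa}$ and $0<\eps\le 9/10$,
\[
N^*(k,d,\eps)\ \ge\ \frac{k\,d^2}{\eps^2(\log d)^{C}} \;.
\]
\end{theorem}

Together with the learner of~\cite{ABHLMP20}, this shows that identity testing and closeness testing of $k$-GMMs both have sample complexity $\widetilde\Theta(kd^2/\eps^2)$ in this range. Some condition relating $k$ and $d$ is needed, because $\widetilde O(\sqrt k/\eps^2)$ samples suffice for $d=1$. At a small cost, we can allow far more components.

\begin{theorem}\label{thm:large}
For every $\gamma\in(0,1)$, all sufficiently large $d$, all $2\le k\le\exp(d^{\gamma/40})$ and all $0<\eps\le9/10$, we have $N^*(k,d,\eps)\ge (kd^2)^{1-\gamma}/\eps^2$.
\end{theorem}

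Theorem~\ref{thm:main} also implies that even a very crude choice of the number of components is as expensive as learning.

\begin{corollary}\label{cor:order}
For every integer $\kappa\ge1$ there is a constant $C$ such that the following holds for $d\ge C$, $(\log d)^C\le k\le d^\kappa$ and $1/d\le\eps\le1/20$. Distinguishing $G$ from a $k$-GMM that is $\eps$-far from {\em every} mixture of at most $k/(\log d)^C$ Gaussians requires $kd^2/(\eps^2(\log d)^{C})$ samples.
\end{corollary}

The means account for only $kd$ of the parameters of a mixture. Nevertheless, without them the dependence on $k$ vanishes.

\begin{theorem}\label{thm:centered}
With $O(d^2/\eps^2)$ samples, one can distinguish $G$ from every mixture of zero-mean Gaussians that is $\eps$-far from $G$, whatever the number of components. For $\eps\le 9/10$ and $d$ larger than a universal constant, $\Omega(d^2/\eps^2)$ samples are necessary, already for two components.
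\end{theorem}

\paragraph{Proof Overview and Comparison to Prior Work}
We use the second moment method~\cite{IS03}, and our starting point is the main idea of~\cite{DK21}. Perturb the covariance by a random matrix $A$ of full rank and constant Frobenius norm, and mix in an opposite perturbation, so that the average covariance is $I$. We use the balanced version
\[
[A]=\tfrac12\normal(0,I+A)+\tfrac12\normal(0,I-A)\;.
\]
In the chi-squared inner product of $[A]$ and $[B]$, the term $\tr(AB)$ cancels, and what remains has order $1/d^2$. We would like to combine $m\approx k$ independent copies of $[A]$ so that the lower bound is multiplied by $m$. There are two obstacles.

The first is that all copies share one visible defect: under $[A]$, the variance of $|x|^2$ is too large by $2\|A\|_F^2$. Mixing many copies does not dilute this, and $O(d^2)$ samples detect it. By Theorem~\ref{thm:centered}, no zero-mean construction can avoid the problem. We therefore add a {\em corrector} to each copy. Along a few hidden directions, in the spirit of~\cite{DKS17}, we write the standard Gaussian as a location mixture of narrower Gaussians. We then let the latent location rescale all the other directions by a factor $1+O(1/d)$. The marginal on the hidden directions stays exactly Gaussian, which makes the corrector as hard to find as $A$. However, the hidden directions become correlated with the norm of the rest, and this can {\em decrease} the variance of $|x|^2$. A fixed point argument lets us match any constant number of moments of $|x|^2$.

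The second obstacle is how to arrange the copies. If we simply average them, the distance from $G$ decays like $1/\sqrt m$. If we place them in $m$ disjoint regions known to the tester, the usual direct sum argument gains only a factor $\sqrt m$. We instead use half of the coordinates to split $G$ into $m$ nearly disjoint cells by a random decision tree, with a new hidden direction at each node. The cells add up to $G$, so these coordinates alone reveal nothing about the tree. Each leaf receives its own copy on the other half of the coordinates. Hidden partitions were used in~\cite{DKP19} to gain powers of $\log k$ over $\sqrt k$ for histograms. In our setting, the overlap of two independent trees has a bounded exponential moment, and this yields the full factor $m/\log m$.

Finally, the construction so far is a continuous mixture. We make it finite by local moment matching, a standard device (see, e.g.,~\cite{GV01}), using $m\cdot\mathrm{polylog}(d)$ components.

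\section{Proof of Main Result} \label{sec:proof}

\subsection{Notation and Basic Facts}

We write $|x|$ for the Euclidean norm, and $\|A\|_2$, $\|A\|_F$ for the spectral and Frobenius norms. The standard Gaussian in any dimension is denoted by $G$, and $\ell_P=dP/dG$ is the likelihood ratio of $P$. For functions, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(G)$. All our random functions have bounded norm, and a prime denotes an independent copy unless we say that its value is fixed.

For a real random variable, let $\|X\|_{\psi_1}=\inf\{c>0:\E e^{|X|/c}\le2\}$. This is a norm, and $\|X-\E X\|_{\psi_1}\le2\|X\|_{\psi_1}$. If $\Pr[|X|>t]\le 2e^{-t^2/c^2}$ for all $t>0$, then $\|X\|_{\psi_1}=O(c)$ and $\|X^2\|_{\psi_1}=O(c^2)$.

For a random function $g$ and $\lambda\ge0$, define
\[
\Phi_\lambda(g)=\E\exp(\lambda\ip{g}{g'})\;.
\]

\begin{fact}\label{fact:second}
Let $P$ be a random distribution with $\Phi_N(\ell_P-1)\le5/4$. Then no algorithm using $N$ samples distinguishes $G$ from every possible value of $P$ with probability $2/3$.
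\end{fact}
\begin{proof}
We have $1+\chi^2(\E P^N\,\|\,G^N)=\E\ip{\ell_P}{\ell_{P'}}^N\le\Phi_N(\ell_P-1)$. Hence $\dtv(\E P^N,G^N)\le\frac12\sqrt{1/4}<1/3$.
\end{proof}

The next fact lets us ignore cross terms.

\begin{fact}\label{fact:split}
For jointly distributed random functions $g_1,g_2,g_3$, we have $\Phi_\lambda(g_1+g_2+g_3)\le\max_i\Phi_{9\lambda}(g_i)$.
\end{fact}
\begin{proof}
For a bounded random element of any Hilbert space, $\Phi_\lambda(g)=\sum_{j\ge0}\lambda^j\|\E g^{\otimes j}\|^2/j!$. The sum $g=g_1+g_2+g_3$ is the image of $\tilde g=(g_1,g_2,g_3)$ under a linear map of norm $\sqrt3$, so $\|\E g^{\otimes j}\|^2\le3^j\|\E\tilde g^{\otimes j}\|^2$. Thus $\Phi_\lambda(g)\le\E\prod_i\exp(3\lambda\ip{g_i}{g_i'})$. Now apply H\"older's inequality.
\end{proof}

We also use two known results.

\begin{fact}[\cite{DK21}]\label{fact:det}
If $A,B$ are symmetric and $\|A\|_2,\|B\|_2<1$, then $\ip{\ell_{\normal(0,I+A)}}{\ell_{\normal(0,I+B)}}=\det(I-AB)^{-1/2}$.
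\end{fact}

\begin{fact}[{see~\cite[Chapter 5]{Mec19}}]\label{fact:haar}
If $R$ is uniform on $SO(n)$, $n\ge3$, and $\varphi$ is $L$-Lipschitz in the Frobenius norm, then $\Pr[|\varphi(R)-\E\varphi(R)|>t]\le2\exp(-\Omega(nt^2/L^2))$.
\end{fact}

If $v$ is a uniform unit vector in $\R^r$ and $v'$ is a fixed unit vector, then the even moments of $\sqrt r\,v\cdot v'$ are at most those of $\normal(0,1)$. Therefore
\begin{equation}\label{eq:sphere}
\E\exp(\lambda r(v\cdot v')^2)\le(1-2\lambda)^{-1/2}\qquad(0\le\lambda<1/2).
\end{equation}

\begin{definition}
A random function $\xi$ is {\em $D$-diffuse} if $\E\xi$ is the zero function and $\|\ip{\xi}{\xi'}\|_{\psi_1}\le1/D$ for every fixed value $\xi'$ that $\xi$ can take.
\end{definition}

\begin{fact}\label{fact:center}
Let $f$ be a uniformly random rotation of a fixed function. Suppose that for each fixed value $f'$ there is a number $c$ with $\|\ip{f}{f'}-c\|_{\psi_1}\le1/D$. Then $f-\E f$ is $(D/2)$-diffuse.
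\end{fact}
\begin{proof}
The function $\E f$ is the orthogonal projection of every value of $f$ onto the radial functions. Hence $\ip{f-\E f}{f'-\E f}=\ip{f}{f'}-\E_f\ip{f}{f'}$.
\end{proof}

Lastly, we describe how to cut a Gaussian into slabs. For $0<\sigma^2\le1/2$, let $\nu_\sigma=\normal(0,1-\sigma^2)$ and $\ell_{u,\sigma}=\ell_{\normal(u,\sigma^2)}$. The density of $\nu_\sigma$ is at most $e^{-u^2/2}$, and a Gaussian integral gives
\begin{equation}\label{eq:norm}
\|\ell_{u,\sigma}\|^2=\frac{e^{u^2/(2-\sigma^2)}}{\sigma\sqrt{2-\sigma^2}}\;,\qquad\text{so}\qquad\|\ell_{u,\sigma}\|\le\sigma^{-1/2}e^{u^2/3}\;.
\end{equation}
The {\em slab function} of an interval $S$ at scale $\sigma$ is $p_S=\int_S\ell_{u,\sigma}\,d\nu_\sigma(u)$. It satisfies $\ip{p_S}{1}=\nu_\sigma(S)$. Since $\nu_\sigma*\normal(0,\sigma^2)=\normal(0,1)$, the slab functions of a partition of $\R$ are nonnegative and sum to $1$. In particular, $\|p_S\|\le1$.

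\subsection{Proof of Theorem~\ref{thm:main}}

Throughout this subsection, $n$ is a sufficiently large even integer.

\paragraph{The Two-Component Instance}
For $0<\tau\le100$, let
\[
A=\frac{\tau}{\sqrt n}\,R\,\mathrm{diag}(I_{n/2},-I_{n/2})\,R^T,
\]
where $R$ is uniform on $SO(n)$. Thus $\tr A=0$ and $\|A\|_F=\tau$. Put $f_A=\ell_{[A]}-1$. Our first lemma is the main computation of~\cite{DK21}, redone for a rotation-invariant ensemble.

\begin{lemma}\label{lem:pair}
For every fixed value $B$ of $A$, we have $\|\ip{f_A}{f_B}\|_{\psi_1}=O(\tau^4/n^2)$.
\end{lemma}
\begin{proof}
We have $|\tr((AB)^j)|\le n(\tau^2/n)^j$. Expanding the logarithm and separating odd from even powers gives $\det(I\mp AB)^{-1/2}=e^{Y\pm X}$, where
\[
X=\tfrac12\tr(AB)+O(\tau^6/n^2),\qquad Y=\tfrac14\tr((AB)^2)+O(\tau^8/n^3)\;.
\]
Both $X$ and $Y$ are $O(1)$. By Fact~\ref{fact:det},
\begin{equation}\label{eq:pair}
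|\ip{f_A}{f_B}|=|e^Y\cosh X-1|=O\big((\tr AB)^2+|\tr((AB)^2)|+\tau^4/n^2\big)\;.
\end{equation}
The map $R\mapsto A$ is $(2\tau/\sqrt n)$-Lipschitz, and $\E A=0$. So $\tr(AB)$ has mean zero and is $(2\tau^2/\sqrt n)$-Lipschitz in $R$. Fact~\ref{fact:haar} gives $\|(\tr AB)^2\|_{\psi_1}=O(\tau^4/n^2)$.

Next, the identity $\tr((A_1B)^2)-\tr((A_2B)^2)=\tr((A_1-A_2)B(A_1+A_2)B)$ shows that $\tr((AB)^2)$ is $(4\tau^4/n^{3/2})$-Lipschitz in $R$. To compute its mean, we may assume that $B$ is diagonal. Since $\tr B=0$,
\[
\E\,\tr((AB)^2)=\sum_{i,j}\E[A_{ij}^2]B_{ii}B_{jj}=\tau^2(\E A_{11}^2-\E A_{12}^2)\;.
\]
Here $\E A_{11}^2=2\tau^2/(n(n+2))$ and $\E A_{12}^2\le\tau^2/(n(n-1))$. By Fact~\ref{fact:haar} again, $\|\tr((AB)^2)\|_{\psi_1}=O(\tau^4/n^2)$. The lemma follows from~\eqref{eq:pair}.
\end{proof}

\begin{lemma}\label{lem:pairtv}
If $\tau\le1$, then $\dtv([A],G)\ge\tau^2/25$. If $\tau=100$, then $\dtv(\frac{19}{20}[A]+\frac1{20}H,\,G)\ge0.94$ for every distribution $H$.
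\end{lemma}
\begin{proof}
Let $Y=z^TAz/\tau$, and suppose first that $\tau\le 1$. Under $G$, we have $\E e^{iY}=(1+4/n)^{-n/4}\ge1/e$. Under $\normal(0,I\pm A)$,
\[
\E e^{iY}=\Big(1+\frac4n\mp\frac{4i\tau}n-\frac{4\tau^2}{n^2}\Big)^{-n/4}
=\Big(1+\frac4n\Big)^{-n/4}\exp\Big(\pm\frac{i\tau n}{n+4}+O(\tau^2/n)\Big)\;.
\]
For large $n$, the last factor has real part at most $1-\tau^2/4$. So the means of $\cos Y$ under $G$ and $[A]$ differ by at least $\tau^2/(4e)$, and the distance is at least $\tau^2/(8e)\ge\tau^2/25$.

Now let $\tau=100$. Under $G$, $Y$ has mean $0$ and variance $2$. Under $\normal(0,I\pm A)$, it has mean $\pm100$ and variance at most $8$. By Chebyshev's inequality, the event $|Y|>50$ has probability at most $0.0008$ under $G$ and at least $0.9968$ under $[A]$. Finally, $0.95\cdot0.9968-0.0008>0.94$.
\end{proof}

These two lemmas already give the lower bound of Theorem~\ref{thm:centered}.

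\begin{lemma}\label{lem:two}
For $\eps\le9/10$ and large $d$, distinguishing $G$ from mixtures of two zero-mean Gaussians that are $\eps$-far from $G$ requires $\Omega(d^2/\eps^2)$ samples.
\end{lemma}
\begin{proof}
Use $[A]$ on $n=2\lfloor d/2\rfloor$ coordinates, and a standard Gaussian on the remaining coordinate, if any. Take $\tau=5\sqrt\eps$ if $\eps\le1/25$, and $\tau=100$ otherwise. Then $\tau^4=O(\eps^2)$, and Lemma~\ref{lem:pairtv} (with $H=[A]$) gives $\dtv([A],G)\ge\eps$. By Lemma~\ref{lem:pair} and Jensen's inequality, $\Phi_N(f_A)\le2^{1/4}<5/4$ when $N\le cn^2/\tau^4$, for a small constant $c>0$. Apply Fact~\ref{fact:second}.
\end{proof}

\paragraph{Correcting the Distribution of the Norm}
From now on, $\tau=100$ and $w=19/20$. A step function is a function on $\R$ that is constant on each of finitely many intervals.

\begin{definition}[Corrector]\label{def:corr}
Let $\psi$ be an even step function, and let $V=(e_1,\dots,e_s)$ be orthonormal vectors in $\R^n$. To sample from $H_V$, draw $u_1,\dots,u_s$ independently from $\normal(0,1/2)$ and set $b=\frac1s\sum_i\psi(u_i)$. Then output a sample of
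\[
\normal\Big(\sum_iu_ie_i,\ \ \tfrac12\Pi_V+(1+b/n)(I-\Pi_V)\Big)\;,
\]
where $\Pi_V$ is the orthogonal projection onto the span of $V$. We write $\eta_V=\ell_{H_V}-1$, and we take $V$ to be uniformly random.
\end{definition}

Although $V$ has only $O(n)$ parameters, correctors decorrelate at the same rate as the distributions $[A]$.

\begin{lemma}\label{lem:corr}
Fix $s$ and $M$, and suppose that $|\psi|\le M$. Then, for large $n$, the function $\eta_V-\E\eta_V$ is $\Omega_{s,M}(n^2)$-diffuse.
\end{lemma}
\begin{proof}
Implied constants in this proof depend on $s$ and $M$. Fix $V,V'$, and let $U$ be a subspace of dimension $2s$ that contains both. Condition on the latent variables $u,u'$. Both Gaussians are then products over $U$ and $U^\perp$. By Fact~\ref{fact:det}, their likelihood ratios on $U^\perp$ have inner product
\[
(1-bb'/n^2)^{-(n-2s)/2}=1+\frac{bb'}{2n}+O(n^{-2})\;.
\]
Let $\mu_u$ and $\mu'_{u'}$ be their likelihood ratios on $U$. The function $\mu_u$ is the product of $\mu_u^0(z)=\prod_i\ell_{u_i,1/\sqrt2}(e_i\cdot z)$ and the likelihood ratio of $\normal(0,(1+b/n)I_s)$ in the other $s$ directions of $U$. By Fact~\ref{fact:det}, the second factor is within $O(1/n)$ of $1$ in norm. By~\eqref{eq:norm}, $\E_u\|\mu_u^0\|=O(1)$. Therefore $\E_u\|\mu_u-\mu_u^0\|=O(1/n)$, and
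\begin{equation}\label{eq:corr}
1+\ip{\eta_V}{\eta_{V'}}=\ip{\E\mu_u}{\E\mu'_{u'}}+\frac1{2n}\ip{\E[b\mu_u]}{\E[b'\mu'_{u'}]}+O(n^{-2})\;.
\end{equation}
Since $\E\mu_u^0=1$, the function $\E\mu_u-1$ has norm $O(1/n)$. It is also orthogonal to the constants. So the first term of~\eqref{eq:corr} is $1+O(n^{-2})$.

For the second term, $\E[b\mu_u]$ is within $O(1/n)$ in norm of
\[
\E[b\mu_u^0](z)=\frac1s\sum_i\omega(e_i\cdot z),\qquad\text{where }\ \omega=\E_{u\sim\normal(0,1/2)}[\psi(u)\,\ell_{u,1/\sqrt2}]\;.
\]
The function $\omega$ is even and bounded by $M$. Let $\hat\omega_j$ be its normalized Hermite coefficients, so that $\hat\omega_1=0$. For unit vectors $e,e'$,
\[
\ip{\omega(e\cdot z)}{\omega(e'\cdot z)}=\sum_{j\ge0}\hat\omega_j^2(e\cdot e')^j=\hat\omega_0^2+O((e\cdot e')^2)\;.
\]
Substituting into~\eqref{eq:corr}, we obtain
\[
\ip{\eta_V}{\eta_{V'}}=\frac{\hat\omega_0^2}{2n}+O\Big(\frac1n\sum_{i,j}(e_i\cdot e_j')^2+\frac1{n^2}\Big)\;.
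\]
For fixed $V'$ and random $V$, each $(e_i\cdot e'_j)^2$ has $\psi_1$-norm $O(1/n)$ by~\eqref{eq:sphere}. Fact~\ref{fact:center} finishes the proof.
\end{proof}

We now choose $\psi$ so that the corrector cancels the radial part of $[A]$.

\begin{lemma}\label{lem:radial}
For every integer $J\ge1$ there are $s$ and $M$ with the following property. For every large even $n$, there is an even step function $\psi$, with at most $M$ pieces and $|\psi|\le M$, such that the random distribution
\[
F=w[A]+(1-w)H_V
\]
satisfies $\|\E\ell_F-1\|^2=O_J(n^{-J-1})$.
\end{lemma}
\begin{proof}
The Laguerre polynomials $L_j(z)=L_j^{(n/2-1)}(|z|^2/2)$ form an orthogonal basis of the radial functions in $L^2(G)$, with $\|L_j\|^2=\binom{n/2+j-1}{j}$. Their generating function is $\sum_jt^jL_j=\ell_{\normal(0,(1-t)I)}$ for $-1<t<1$; see~\cite[Chapter 5]{Sze75}. For a distribution $P$, set
\[
T_P(t)=\ip{\ell_P}{\ell_{\normal(0,(1-t)I)}}=\sum_{j\ge0}\ip{\ell_P}{L_j}\,t^j\;.
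\]
This transform is linear, invariant under rotations, and multiplicative over product distributions. The function $\E\ell_F$ is the radial projection of $\ell_F$. So, writing $T_F(t)=\sum_jc_jt^j$, we have
\begin{equation}\label{eq:radial}
\|\E\ell_F-1\|^2=\sum_{j\ge1}c_j^2/\|L_j\|^2\;.
\end{equation}
A Gaussian integral gives $T_{\normal(u,1+a)}(t)=(1+ta)^{-1/2}\exp(-tu^2/(2+2ta))$. Put
\[
\phi_u(t)=(1-t/2)^{-1/2}\exp(-tu^2/(2-t))\;.
\]
Then
\[
T_{[A]}(t)=(1-\tau^2t^2/n)^{-n/4},\qquad
T_{H_V}(t)=\E\Big[(1+tb/n)^{-(n-s)/2}\prod_{i=1}^s\phi_{u_i}(t)\Big]\;.
\]
For complex $|t|\le1$, we have $\mathrm{Re}(t/(2-t))\ge-1/3$, and so $|\phi_u(t)|\le\sqrt2\,e^{u^2/3}$. This bound is integrable for $u\sim\normal(0,1/2)$. Thus the formulas above extend analytically to the unit disc, and $\E\phi_u(t)=1$ there.

The coefficient of $t^i$ in $\phi_u(t)$ is a polynomial in $u^2$ of degree exactly $i$. No nonzero even polynomial is orthogonal to all even step functions. Hence the linear map that sends $\psi$ to the coefficients of $1,t,\dots,t^{J-1}$ in $\E[\psi(u)\phi_u(t)]$ is onto $\R^J$. We may therefore fix even step functions $\psi^{(1)},\dots,\psi^{(J)}$ with
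\[
-\frac t2\,\E[\psi^{(j)}(u)\phi_u(t)]=t^j+O(t^{J+1})\;.
\]
For $\beta\in\R^J$, use $\psi=\sum_j\beta_j\psi^{(j)}$ in Definition~\ref{def:corr}. Let $\Gamma(\beta)\in\R^J$ list the coefficients of $t,\dots,t^J$ in the power series
\[
\log T_{H_V}(t)-\log\frac{1-wT_{[A]}(t)}{1-w}\;.
\]
Both arguments have constant term $1$, so $\Gamma(\beta)$ is a fixed polynomial function of their first $J$ nonconstant coefficients. In particular, it is continuous in $\beta$. Let $\beta^*$ list the coefficients of $t,\dots,t^J$ in $\log\big((1-we^{\tau^2t^2/4})/(1-w)\big)$.

The following limits are uniform over $|t|\le1$ and $|\beta-\beta^*|\le1$. As $n\to\infty$ with $s$ fixed, $T_{[A]}(t)\to e^{\tau^2t^2/4}$ and
\[
T_{H_V}(t)\ \longrightarrow\ \Big(\E\big[\phi_u(t)e^{-t\psi(u)/(2s)}\big]\Big)^s=\Big(1-\frac t{2s}\E[\psi(u)\phi_u(t)]+O_J(s^{-2})\Big)^s\;.
\]
As $s\to\infty$, the right side tends to $\exp(-\frac t2\E[\psi(u)\phi_u(t)])$. The logarithm of this limit is $\sum_j\beta_jt^j+O(t^{J+1})$. Uniform convergence on the disc implies uniform convergence of the Taylor coefficients. So we can fix $s=s(J)$ such that, for all large $n$,
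\[
|\Gamma(\beta)-(\beta-\beta^*)|\le1\qquad\text{whenever }|\beta-\beta^*|\le1\;.
\]
Then $\beta\mapsto\beta-\Gamma(\beta)$ maps the closed unit ball around $\beta^*$ continuously into itself. By Brouwer's theorem, $\Gamma$ has a zero in that ball. The size and the number of pieces of the corresponding $\psi$ are bounded in terms of $J$.

For this $\psi$, we have $T_F=wT_{[A]}+(1-w)T_{H_V}=1+O(t^{J+1})$, that is, $c_1=\dots=c_J=0$. Moreover $|T_F|=O_J(1)$ on the unit disc, so $\sum_jc_j^2=O_J(1)$ by Parseval's identity. Since $\|L_j\|^2\ge(n/2)^{J+1}/(J+1)!$ for all $j>J$, the claim follows from~\eqref{eq:radial}.
\end{proof}

\paragraph{Hiding Many Copies}
We next define the random partition that will carry independent copies of $F$.

\begin{definition}[Hidden Tree]\label{def:tree}
Let $q,h,r$ be positive integers with $q\le r$. Set $m=q^h$ and $\sigma=1/(100qh)$. Partition $\R$ into intervals $S_1,\dots,S_q$ of $\nu_\sigma$-measure $1/q$, and let $p_1,\dots,p_q$ be their slab functions at scale $\sigma$. For each word $a\in[q]^t$ with $0\le t<h$, draw an independent uniform unit vector $v_a\in\R^r$. For $y=(y_1,\dots,y_h)\in(\R^r)^h$ and $a\in[q]^t$ with $t\le h$, let
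\[
\pi_a(y)=\prod_{j=1}^tp_{a_j}(v_{a_1\cdots a_{j-1}}\cdot y_j)\;.
\]
Given distributions $F_a$ on $\R^n$ for the leaves $a\in[q]^h$, the {\em tree mixture} $Q$ is defined by
\[
\ell_Q(y,z)=\sum_{a\in[q]^h}\pi_a(y)\,\ell_{F_a}(z)\;.
\]
\end{definition}

At every level $t$, we have $\sum_{a\in[q]^t}\pi_a=1$ and $\ip{\pi_a}{1}=q^{-t}$. The tree preserves almost all of the distance from $G$.

\begin{lemma}\label{lem:treetv}
If $\dtv(F_a,G)\ge0.94$ for every leaf $a$, then $\dtv(Q,G)\ge0.93$.
\end{lemma}
\begin{proof}
A sample of $Q$ is generated by walking down the tree. At a node $a$ of depth $t<h$, draw $u\sim\nu_\sigma$. Let $y_{t+1}$ be $\normal(u,\sigma^2)$ in the direction $v_a$ and standard in the orthogonal directions, and move to the child $i$ with $u\in S_i$. On reaching a leaf $a$, draw $z\sim F_a$. The marginal of $y$ is $G$.

Let $\hat a(y)$ be the leaf reached by using the observed projection in place of $u$ at every node. The density of $u$ is at most $1$, so a given endpoint separates $u$ from $u+\normal(0,\sigma^2)$ with probability at most $\sigma$. Hence $\Pr[\hat a(y)\ne a]\le hq\sigma=0.01$. It follows that $Q$ is within $0.01$ of the distribution in which $y\sim G$ and $z\sim F_{\hat a(y)}$. The distance of that distribution from $G$ is $\E_y\,\dtv(F_{\hat a(y)},G)\ge0.94$.
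\end{proof}

For two independent trees, define the {\em overlap matrix} at level $t$ by $W^{(t)}_{aa'}=q^t\ip{\pi_a}{\pi'_{a'}}$, for $a,a'\in[q]^t$. It is doubly stochastic. If the trees were equal, $\|W^{(h)}\|_F^2$ would be of order $m$. For independent trees it is much smaller.

\begin{lemma}\label{lem:overlap}
If $0\le6^h\lambda\le1/8$, then $\E\exp(\lambda\|W^{(h)}\|_F^2)\le\exp(6^h\lambda)$.
\end{lemma}
\begin{proof}
Let $X,Y$ be standard Gaussians with correlation $\rho$, and set
\[
\chi(\rho)=\sum_{i,j\in[q]}\big(q\,\E[p_i(X)p_j(Y)]\big)^2\;.
\]
This is the squared Frobenius norm of a doubly stochastic matrix, so $\chi(\rho)\le q$. For $|\rho|<1$, let $\ell_\rho$ be the likelihood ratio of $(X,Y)$. By Cauchy--Schwarz, $\ip{p_i\otimes p_j}{\ell_\rho}^2\le q^{-2}\,\E_G[(p_i\otimes p_j)\ell_\rho^2]$. Summing over $i,j$ and using Fact~\ref{fact:det} gives $\chi(\rho)\le\|\ell_\rho\|^2=1/(1-\rho^2)$. We use the second bound when $\rho^2\le1/2$ and the first otherwise, and get $\chi(\rho)\le2+2q\rho^2$. As $q\le r$, inequality~\eqref{eq:sphere} yields, for fixed $v'$,
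\begin{equation}\label{eq:onestep}
\E_v\exp(\lambda\chi(v\cdot v'))\le e^{2\lambda}(1-4\lambda)^{-1/2}\le e^{6\lambda}\qquad(0\le\lambda\le1/8).
\end{equation}

Let $Z_t=\|W^{(t)}\|_F^2$. The blocks $y_j$ are independent under $G$, so
\[
Z_{t+1}=\sum_{a\in[q]^t}\ \sum_{a'\in[q]^t}\big(W^{(t)}_{aa'}\big)^2\,\chi(v_a\cdot v'_{a'})\;.
\]
Condition on the whole second tree and on the directions of the first tree at depths less than $t$. This fixes $W^{(t)}$, and the inner sums for different $a$ are independent. The coefficients of the $a$-th inner sum add up to some $x_a\in(0,1]$, and $\sum_ax_a=Z_t$. Thus that sum is a convex combination of the variables $x_a\chi(v_a\cdot v'_{a'})$. By Jensen's inequality and~\eqref{eq:onestep}, its moment generating function at $\lambda\le1/8$ is at most $e^{6\lambda x_a}$. Multiplying over $a$ gives $\E e^{\lambda Z_{t+1}}\le\E e^{6\lambda Z_t}$. Iterate, and note that $Z_0=1$.
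\end{proof}

The next lemma shows that the hidden tree multiplies the hardness of any diffuse perturbation by nearly $m$.

\begin{lemma}\label{lem:amplify}
Let $\xi_a$, $a\in[q]^h$, be independent copies of a $D$-diffuse function, independent of the tree. Let $g(y,z)=\sum_a\pi_a(y)\xi_a(z)$. Then
\[
\Phi_\lambda(g)\le\frac54\qquad\text{for all}\qquad0\le\lambda\le\frac{mD}{80\cdot3^h\log(200m)}\;.
\]
\end{lemma}
\begin{proof}
Put $W=W^{(h)}$, $K_{aa'}=D\ip{\xi_a}{\xi'_{a'}}$, $\theta=4\lambda/(mD)$ and $\Lambda=2\log(200m)$. Then $\theta\Lambda\le3^{-h}/10$, and
\[
\lambda\ip{g}{g'}=\frac\theta4\sum_{a,a'}W_{aa'}K_{aa'}\;.
\]
Condition on both trees. For independent mean-zero variables $X_a$ and independent uniform signs $\zeta_a$, the symmetrization inequality states that $\E e^{\sum X_a}\le\E e^{2\sum\zeta_aX_a}$. We apply it to the rows, given the $\xi'_{a'}$. We then apply it to the columns, given the $\xi_a$ and $\zeta_a$. The result is
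\[
\E\, e^{\lambda\ip{g}{g'}}\le\E\exp\Big(\theta\sum_{a,a'}\zeta_a\zeta'_{a'}W_{aa'}K_{aa'}\Big)\le\E\exp(\zeta^TB\zeta'+Y)\;,
\]
where
\[
B_{aa'}=\theta W_{aa'}K_{aa'}\mathbf 1\{|K_{aa'}|\le\Lambda\},\qquad Y=\theta\sum_{a,a'}W_{aa'}|K_{aa'}|\,\mathbf 1\{|K_{aa'}|>\Lambda\}\;.
\]
The entries of $B$ are bounded in absolute value by those of $\theta\Lambda W$, and $W$ is doubly stochastic. Hence $\|B\|_2\le\theta\Lambda\le1/2$ and $\|B\|_F\le\theta\Lambda\|W\|_F$. Since $\cosh x\le e^{x^2/2}$, replacing $\zeta$ and then $\zeta'$ by standard Gaussian vectors can only increase the expectation over the signs. Therefore
\[
\E_{\zeta,\zeta'}\,e^{\zeta^TB\zeta'}\le\det(I-B^TB)^{-1/2}\le e^{\|B\|_F^2}\le\exp(\theta^2\Lambda^2\|W\|_F^2)\;.
\]
This bound does not depend on the $\xi_a$ or $\xi'_{a'}$.

It remains to bound $\E e^Y$. Given the $\xi'_{a'}$, the rows contribute independently to $Y$. Each row of $W$ sums to $1$, and $\theta\le1/2$. By Jensen's inequality and diffuseness, each row contributes a factor of at most
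\[
1+\max_{a'}\E\big[e^{|K_{aa'}|/2}\mathbf 1\{|K_{aa'}|>\Lambda\}\big]\le1+2e^{-\Lambda/2}=1+\frac1{100m}\;.
\]
Thus $\E e^Y\le e^{1/100}$. Finally, we average over the trees. Since $6^h\theta^2\Lambda^2\le1/100$, Lemma~\ref{lem:overlap} gives $\Phi_\lambda(g)\le e^{2/100}<5/4$.
\end{proof}

\paragraph{Passing to a Finite Mixture}
Slab functions are continuous mixtures, but few atoms approximate them very well.

\begin{lemma}\label{lem:disc}
Let $S_1,\dots,S_q$ be a partition of $\R$ into intervals, and let $0<\sigma^2\le1/2$ and $0<\delta<1/2$. There are finitely supported nonnegative measures $\hat\nu_1,\dots,\hat\nu_q$, with $O((q+1/\sigma)\log^2(1/(\sigma\delta)))$ atoms in total, such that $\hat\nu_i$ has mass $\nu_\sigma(S_i)$ and $\hat p_{S_i}=\int\ell_{u,\sigma}\,d\hat\nu_i(u)$ satisfies $\|\hat p_{S_i}-p_{S_i}\|\le\delta$.
\end{lemma}
\begin{proof}
Let $\Lambda=\log(1/(\sigma\delta))$, and start from the restriction of $\nu_\sigma$ to $S_i$. Move its mass outside $[-T,T]$ to an atom at $0$. By~\eqref{eq:norm}, this changes the slab function by at most $2\sigma^{-1/2}\int_{|u|>T}e^{-u^2/6}du$ in norm. That is at most $\delta/2$ for some $T=O(\sqrt\Lambda)$.

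Cut the sets $S_i\cap[-T,T]$ into pieces of length at most $\sigma$, using at most $q+2T/\sigma$ pieces in total. On each piece, replace the measure by its $j$-point Gaussian quadrature. This is a nonnegative measure on the piece with the same moments of orders $0,\dots,j$.

For each $x$, the function $u\mapsto\ell_{u,\sigma}(x)$ is entire, and $|\ell_{u+iv,\sigma}(x)|=e^{v^2/(2\sigma^2)}\ell_{u,\sigma}(x)$ for real $u,v$. So on the complex circle of radius $\sigma$ around the midpoint of a piece, $\|\ell_{u,\sigma}\|\le K:=2\sigma^{-1/2}e^{(T+1)^2/3}$. By Cauchy's formula, the Taylor coefficient of order $l$ at the midpoint has norm at most $K\sigma^{-l}$. On the piece, $\ell_{u,\sigma}$ is thus within $K2^{-j}$ in norm of a polynomial in $u$ of degree $j$. The quadratures therefore change the slab function by at most $2K2^{-j}$, which is at most $\delta/2$ for some $j=O(\Lambda)$.
\end{proof}

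Norms multiply over functions of orthogonal directions. So if a product of $j$ slab functions in orthogonal directions is approximated factor by factor, the error has norm at most
\begin{equation}\label{eq:product}
(1+\delta)^j-1\;.
\end{equation}

\paragraph{The Hard Instance}
We now put the pieces together. Until the end of this subsection, constants may depend on $\kappa$, and $d$ is sufficiently large in terms of $\kappa$.

\begin{definition}[Hard Family of Mixtures]\label{def:hard}
Set $h=\kappa+1$, $J=\kappa+2$, $n=2\lfloor d/4\rfloor$, $r=\lfloor d/(2h)\rfloor$ and $\delta=d^{-2\kappa-2}$. Let $q\ge1$ satisfy $m=q^h\le d^\kappa$, which implies $q\le r$. Let $Q$ be the tree mixture whose leaves carry independent copies $F_a=w[A_a]+(1-w)H_{V_a}$ of the random distribution of Lemma~\ref{lem:radial}. The remaining $d-hr-n$ coordinates are standard Gaussian.

Split the latent variables of each corrector according to the pieces of $\psi$. This writes $\ell_{H_V}$ as a sum of at most $M^s$ terms. Each term is a product of $s$ slab functions at scale $1/\sqrt2$, in the directions $e_i$, and the likelihood ratio of a spherical Gaussian on the orthogonal complement. Let $\hat Q$ be obtained from $Q$ by replacing every slab function, in the tree and in the correctors, with its approximation from Lemma~\ref{lem:disc}. The hard distribution is
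\[
P=(1-\alpha)G+\alpha\hat Q,\qquad\alpha=10\eps/9\;.
\]
\end{definition}

\begin{proposition}\label{prop:hard}
There are constants $C_1,c>0$, depending only on $\kappa$, such that:
\begin{enumerate}
\item[(i)] $P$ is always a mixture of at most $m(\log d)^{C_1}$ Gaussians;
\item[(ii)] $P$ always satisfies $\dtv(P,G)\ge\eps$;
\item[(iii)] $\Phi_N(\ell_P-1)\le5/4$ for all $N\le c\,md^2/(\eps^2\log d)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:disc} preserves masses, so $\hat Q$ is a probability distribution. Expanding the products writes it as a mixture of Gaussians. A component is specified by one of $O(q\log^2d)$ atoms at each of the $h$ levels, followed by one of $2+O(\log^2d)^s$ components at the leaf. This proves (i).

The function $\ell_Q$ is a sum of at most $m(1+M^s)$ terms. Each is a product of at most $h+s$ slab functions in orthogonal directions and a function of the other directions. The latter is $w\ell_{[A]}$ or $(1-w)\ell_{\normal(0,(1+b/n)I_{n-s})}$, and it has norm $O(1)$ by Fact~\ref{fact:det}. By~\eqref{eq:product},
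\begin{equation}\label{eq:err}
\|\ell_{\hat Q}-\ell_Q\|=O(m\delta)=O(d^{-\kappa-2})\;.
\end{equation}
Lemmas~\ref{lem:pairtv} and~\ref{lem:treetv} give $\dtv(Q,G)\ge0.93$. So $\dtv(\hat Q,G)\ge0.9$, which proves (ii).

For (iii), use $\sum_a\pi_a=1$ to write $\ell_P-1=\alpha(g_1+g_2+g_3)$, where
\begin{align*}
g_1&=\sum_a\pi_a(y)\,w\,(f_{A_a}-\E f_A)(z)\;,\\
g_2&=\sum_a\pi_a(y)\,(1-w)\,(\eta_{V_a}-\E\eta_V)(z)\;,\\
g_3&=(\E\ell_F-1)(z)+(\ell_{\hat Q}-\ell_Q)(y,z)\;.
\end{align*}
By Fact~\ref{fact:split}, it suffices to show that $\Phi_\lambda(g_i)\le5/4$ for each $i$, where $\lambda=9N\alpha^2\le12c\,md^2/\log d$. The leaf functions of $g_1$ are $\Omega(d^2)$-diffuse by Lemma~\ref{lem:pair} and Fact~\ref{fact:center}. Those of $g_2$ are $\Omega(d^2)$-diffuse by Lemma~\ref{lem:corr}. So for small $c$, Lemma~\ref{lem:amplify} handles both. By Lemma~\ref{lem:radial} and~\eqref{eq:err}, we always have $\|g_3\|^2=O(d^{-\kappa-3})$. Since $\lambda=O(d^{\kappa+2})$, it follows that $\Phi_\lambda(g_3)\le e^{O(1/d)}\le5/4$.
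\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k<(\log d)^{C_1}$, the theorem follows from Lemma~\ref{lem:two}. Otherwise, take $q=\lfloor(k/(\log d)^{C_1})^{1/h}\rfloor\ge1$. Then
\[
2^{-h}k/(\log d)^{C_1}\le m\le k/(\log d)^{C_1}\le d^\kappa\;.
\]
By Proposition~\ref{prop:hard}, $P$ is always a $k$-GMM that is $\eps$-far from $G$. Fact~\ref{fact:second} now gives $N^*(k,d,\eps)\ge c\,md^2/(\eps^2\log d)$, as required.
\end{proof}

\begin{remark}
We have not optimized the constants, and the power of $\log d$ grows with $\kappa$. We do not know whether testing can save a logarithmic factor over learning. Also, the components used in the tree have variance about $1/q^2$ in a constant number of directions. Our proof therefore leaves open the sample complexity for mixtures whose components have bounded condition number.
\end{remark}

\section{Proofs of Additional Results}

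\subsection{Proof of Theorem~\ref{thm:large}}

Let $\kappa=\lceil6/\gamma\rceil$ and $\gamma'=\gamma/40$. For $k\le d^\kappa$, the claim follows from Theorem~\ref{thm:main}. So assume that $d^\kappa<k\le\exp(d^{\gamma'})$. Powers of $d$ now matter little, and a one-dimensional leaf distribution suffices.

Let $\sigma_0=10^{-5}$, and partition $\R$ into $100$ intervals of equal $\nu_{\sigma_0}$-measure. Choose one of them, $S$, uniformly at random, and define $F$ by $\ell_F=100\,p_S$, at scale $\sigma_0$. The function $\ell_F-1$ is bounded and has mean zero, so it is $\Omega(1)$-diffuse. The endpoint estimate in the proof of Lemma~\ref{lem:treetv} gives $F(S)\ge1-200\sigma_0$ and $G(S)\le0.01+2\sigma_0$. Hence $\dtv(F,G)\ge0.94$.

Let $q=\lfloor\sqrt d\rfloor$, and let $h$ be the largest integer with $(qd^{4\gamma'})^{h+1}\le k$. Then $1\le h\le\log k\le d^{\gamma'}$, and $r=\lfloor(d-1)/h\rfloor\ge q$. Let $Q$ be the tree mixture with independent copies of $F$ at the leaves. Lemmas~\ref{lem:treetv} and~\ref{lem:amplify} apply, since they make no use of the dimension of the leaves. Form $\hat Q$ and $P$ as in Definition~\ref{def:hard}, with $\delta=k^{-3}$.

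Each level of the tree, and each leaf, uses $O(qh\log^2k)=O(qd^{3\gamma'})$ atoms. So $P$ is a $k$-GMM. By~\eqref{eq:product}, $\|\ell_{\hat Q}-\ell_Q\|=O(mh\delta)=O(1/k)$, and so $\dtv(P,G)\ge\eps$ by Lemma~\ref{lem:treetv}.

Since $qd^{4\gamma'}\le q^{1+\gamma/4}$, the maximality of $h$ gives $q^{h+2}\ge k^{1-\gamma/4}$. Thus $m\ge k^{1-\gamma/4}/d$. Also, $3^h\le k^{\log3/\log q}=k^{o(1)}$ as $d\to\infty$. Let $N\le k^{1-\gamma/2}/(d\eps^2)$ and $\lambda=9N\alpha^2$. For large $d$, Lemma~\ref{lem:amplify} gives $\Phi_\lambda(\ell_Q-1)\le5/4$, while $\Phi_\lambda(\ell_{\hat Q}-\ell_Q)\le e^{O(1/k)}\le 5/4$. By Facts~\ref{fact:second} and~\ref{fact:split},
\[
N^*(k,d,\eps)\ge\frac{k^{1-\gamma/2}}{d\,\eps^2}\ge\frac{k^{1-\gamma}d^2}{\eps^2}\;,
\]
where the last step uses $k^{\gamma/2}\ge d^3$. \qed

\subsection{Proof of Corollary~\ref{cor:order}}

Let $k'=\lfloor k/(\log d)^C\rfloor$, and let $\mathrm{opt}$ be the distance from $P$ to the class of $k'$-GMMs. By~\cite{ABHLMP20}, with $(k'd^2/\eps^2)\,\mathrm{polylog}(k'd/\eps)$ samples from any density $P$, one can find $\hat P$ such that $\dtv(\hat P,P)\le12\,\mathrm{opt}+\eps$ with probability $9/10$.

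Suppose that a tester as in the corollary uses $N$ samples, and boost its success probability to $9/10$. Run both algorithms, and reject if the tester rejects or if $\dtv(\hat P,G)>\eps$. If $P=G$, we accept with probability at least $4/5$. Now let $P$ be a $k$-GMM that is $15\eps$-far from $G$. If $\mathrm{opt}\ge\eps$, the tester rejects with probability $9/10$. If $\mathrm{opt}<\eps$, then $\dtv(\hat P,G)\ge2\eps$ with probability $9/10$. Hence
\[
N^*(k,d,15\eps)\le O(N)+(k'd^2/\eps^2)\,\mathrm{polylog}(d)\;.
\]
For $C$ large enough, the last term is at most half of the lower bound of Theorem~\ref{thm:main}. The corollary follows. \qed

\subsection{Proof of Theorem~\ref{thm:centered}}

The lower bound is Lemma~\ref{lem:two}. For the upper bound, write $P=\E_A\,\normal(0,I+A)$, where $A\succ-I$ is now an arbitrary random symmetric matrix. Suppose that $\dtv(P,G)\ge\eps$, and let
\[
\Delta=\E\min(\|A\|_F^2,1/4)\;.
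\]
Let $c>0$ be a small universal constant. We give one test for $\Delta\ge c\eps$ and one for $\Delta<c\eps$. Each uses $O(d^2/\eps^2)$ samples, and each errs with probability at most $1/10$ on $G$ and on its own case. The tester rejects if either test does.

\paragraph{Case $\Delta\ge c\eps$}
We use a recentered form of Mardia's kurtosis statistic~\cite{Mar70}, namely $\varphi(x)=(|x|^2-d-2)^2/d$. Under $\normal(0,I+A)$, its mean is
\[
\mu_A=\frac{(\tr A-2)^2+2\|I+A\|_F^2}{d}=\mu_0+\frac{(\tr A)^2+2\|A\|_F^2}{d}\;,\qquad\mu_0=2+\frac4d\;.
\]
By hypercontractivity, a quadratic polynomial $X$ in Gaussian variables satisfies $\E X^4\le81(\E X^2)^2$. So the second moment of $\varphi$ is at most $81\mu_A^2$. For the analysis, multiply the value of $\varphi$ at each sample by
\[
\frac{\mu_0+2\min(\|A\|_F^2,1/4)/d}{\mu_A}\le1\;,
\]
where $A$ is the component that produced the sample. This only decreases the empirical mean. The rescaled values are i.i.d., with mean $\mu_0+2\Delta/d$ and variance $O(1)$. We reject if the empirical mean of $\varphi$ exceeds $\mu_0+c\eps/d$. By Chebyshev's inequality, $O(d^2/\eps^2)$ samples suffice.

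\paragraph{Case $\Delta<c\eps$}
For $\|A\|_F\le1/2$, let $\rho_A(x)=\frac12(x^TAx-\tr A)$. We have $\ip{\ell_{\normal(0,I+A)}}{\rho_A}=\|\rho_A\|^2=\frac12\|A\|_F^2$ and $\ip{1}{\rho_A}=0$. By Fact~\ref{fact:det},
\[
\|\ell_{\normal(0,I+A)}-1-\rho_A\|^2=\det(I-A^2)^{-1/2}-1-\tfrac12\|A\|_F^2=O(\|A\|_F^4)\;.
\]
The components with $\|A\|_F>1/2$ have total weight at most $4\Delta$. Hence there is a quadratic polynomial $\rho$ with $\E_G\,\rho=0$ and $\E_G|\ell_P-1-\rho|=O(\Delta)$. For small $c$, the set $S=\{\rho>0\}$ satisfies
\[
P(S)-G(S)\ge\tfrac12\E_G|\rho|-O(\Delta)\ge\dtv(P,G)-O(\Delta)\ge\eps/2\;.
\]
Sets defined by one quadratic inequality have VC dimension $O(d^2)$. So with $O(d^2/\eps^2)$ samples, all their empirical frequencies are within $\eps/5$ of their probabilities, with probability $9/10$ (see~\cite{DL01}). We reject if the frequency of some such set differs from its Gaussian measure by more than $\eps/4$. \qed

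\end{document}
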